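# LAGRANGE REGULARITY AND CONVEXITY ALONG PATHS FOR AMPLE CLASSES OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa [2] call a system of inequalities $g^j(x)\ge c_j$ *Lagrange regular* if multipliers exist at every constrained maximum of every differentiable maximand. They showed (see also [1]) that all systems of convex functions have this property, with no further hypothesis. Gould and Tolle [11] later gave a necessary and sufficient condition for a single system. That condition concerns tangent cones, point by point, and says nothing about the form of the functions. The present paper asks which *classes* of functions, besides the convex ones, never need a constraint qualification.

We consider classes of $C^1$ functions on an open subset of $\mathbb R^n$ that are closed under nonnegative linear combinations and are *ample*: at every point and in every direction, some member has positive slope. Theorem 1 shows that all systems from such a class are Lagrange regular if and only if, from every point and with every initial velocity, there is a $C^1$ path along which all members of the class are convex. Within this setting, convexity is thus the only possible reason why no qualification is needed, provided that straight lines are replaced by suitable paths.

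Theorem 2 adds the assumptions that the domain is connected and the class is coercive. Any two points are then joined by such a path. Moreover, the three main conclusions of the Kuhn–Tucker theory [13] become equivalent properties of the class:

- the multiplier rule is always necessary under constraints $g\ge c$;
- it is always sufficient for minimizing a member under constraints $g\le c$;
- strictly feasible problems of the latter kind have no duality gap, and the class separates points.

Theorem 3 dispenses with ampleness for the nonnegative combinations of finitely many $C^1$ functions. On an open dense set, it gives a converse to the sufficient condition of Arrow and Uzawa ([2], Theorem 3), again with paths in place of lines.

Convexity along curves has long been used as a hypothesis; see [3] and [17]. The closest converse results known to us are the following. Nesterov ([16], Section 2.1.1) derives convexity from the sufficiency of stationarity, for classes containing all affine functions; there the paths are known in advance. Martínez-Legaz [14] obtains for finite families a common first-order inequality, the invexity of Hanson [12], but no paths. Craven [8] deduces a local convexity property from invexity under further restrictions. For a single smooth function, Wang and Ye [18] construct a connection, and Boumal, Criscitiello and Rebjock [6] a Riemannian metric, making the function geodesically convex under additional hypotheses. Here the paths serve a whole class at once, only first derivatives are assumed, and the starting point is the mere existence of multipliers.

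## 2. Definitions and Preliminary Lemmas

Let $X$ be a nonempty open subset of $\mathbb R^n$. A *class* is a nonempty set $\mathcal F$ of real $C^1$ functions on $X$ that is closed under nonnegative linear combinations. A *system from* $\mathcal F$ is a finite list of inequalities

$$g^j(x)\ge c_j,\qquad g^j\in\mathcal F,\quad c_j\in\mathbb R,\quad j=1,\dots,m. \tag{1}$$

It is *Lagrange regular at* a solution $\bar x$ if, for every differentiable $f$ whose maximum subject to (1) is attained at $\bar x$, there are $\lambda_j\ge0$ with

$$\nabla f(\bar x)+\sum_j\lambda_j\nabla g^j(\bar x)=0,\qquad \lambda_j\,[g^j(\bar x)-c_j]=0. \tag{2}$$

It is *Lagrange regular* if this holds at every solution. The maximand need not belong to $\mathcal F$. The definition is unchanged if local maxima are admitted, since $f-f(\bar x)$ may be multiplied by a smooth nonnegative cutoff equal to 1 near $\bar x$.

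As in [2], an index $j$ is *effective* at $\bar x$ if $g^j(\bar x)=c_j$. A vector $\xi$ is *locally constrained* if $\nabla g^j(\bar x)\cdot\xi\ge0$ for all effective $j$. By the Farkas lemma, (2) is solvable if $\nabla f(\bar x)\cdot\xi\le0$ for every such $\xi$.

The class is *ample* if for every $x\in X$ and $\xi\ne0$ some member has $\nabla g(x)\cdot\xi>0$. Since the gradients at $x$ form a convex cone, this means that

$$\{\nabla g(x):g\in\mathcal F\}=\mathbb R^n\qquad\text{for all }x\in X. \tag{3}$$

In particular, $\xi=0$ if $\nabla g(x)\cdot\xi\ge0$ for all members, or if $\nabla g(x)\cdot\xi\le0$ for all members. An ample class may be generated by as few as $n+1$ functions.

An *$\mathcal F$-path* is a $C^1$ map $\psi:[0,\tau]\to X$, with $\tau>0$, such that $g\circ\psi$ is convex for every $g\in\mathcal F$.

A *cell* is a connected component $W$ of a set

$$\{x\in X:h^j(x)<c_j,\ j=1,\dots,N\},\qquad h^j\in\mathcal F, \tag{4}$$

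such that the closure $\overline W$ is a compact subset of $X$. At each boundary point of $W$, some $h^j$ equals $c_j$.

**Lemma 1.** *Let $\mathcal F$ be ample, let $\bar x\in X$, and put $\kappa=1/(2\sqrt n)$. Choose members $e^1,\dots,e^{2n}$ whose gradients at $\bar x$ are the unit coordinate vectors and their negatives. Choose an open ball $B\subset X$ about $\bar x$ in which*

$$|\nabla e^i(x)-\nabla e^i(\bar x)|\le\kappa\qquad\text{for all }i. \tag{5}$$

*Then, for $x,z\in B$ and $\xi\in\mathbb R^n$,*

$$\max_i\nabla e^i(x)\cdot\xi\ge\kappa|\xi|,\qquad \max_i\,[e^i(z)-e^i(x)]\ge\kappa|z-x|. \tag{6}$$

*Moreover, $\bar x$ lies in a cell.*

*Proof:* We have $\max_i\nabla e^i(\bar x)\cdot\xi\ge2\kappa|\xi|$. Together with (5) and the mean value theorem, this gives (6). For small $r>0$, the set where $e^i<e^i(\bar x)+\kappa r$ for all $i$ therefore misses the sphere of radius $r$ about $\bar x$. Its component containing $\bar x$ is a cell. Q.E.D.

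The next lemma is a form of the mountain pass principle, which goes back to Courant [7].

**Lemma 2.** *Let $G$ be a $C^1$ function with compact sublevel sets on a nonempty connected open set $W$. If every stationary point of $G$ is a strict local minimum, then $G$ has exactly one stationary point.*

*Proof:* A minimizer exists. Suppose that $y\ne y'$ are both stationary. Let $c$ be the infimum of the levels $s$ for which $y$ and $y'$ lie in one component of $\{G\le s\}$. It is finite because $W$ is arcwise connected. For $s>c$ these components are nested, compact and connected. Their intersection $K$ is therefore a compact connected subset of $\{G\le c\}$ containing $y$ and $y'$.

A stationary point in $K$ at level $c$ would be isolated in $K$, so there is none. Hence, for some $\delta>0$, every point of $K$ satisfies $G\le c-\delta$ or $|\nabla G|\ge\delta$. Uniformly on $K$,

$$G(x-t\nabla G(x))=G(x)-t|\nabla G(x)|^2+o(t).$$

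For small $t>0$, the map $x\mapsto x-t\nabla G(x)$ thus carries $K$ onto a compact connected set on which $G<c$. It fixes $y$ and $y'$, contrary to the definition of $c$. Q.E.D.

## 3. A Construction of Paths

Throughout this section $\mathcal F$ is ample and satisfies the following condition, which will be derived from Lagrange regularity in Section 4.

**(P)** Let $g,u^1,\dots,u^n\in\mathcal F$ and $\lambda_1,\dots,\lambda_n>0$. If the gradients of the $u^i$ are linearly independent at $y$, and $\varphi=g+\sum_i\lambda_iu^i$ is stationary at $y$, then $y$ is a local minimum of $\varphi$.

Fix a cell $W$. By (3) and compactness, we may enlarge the list in (4) so that the gradients of the $h^j$ span $\mathbb R^n$ at every point of $\overline W$. If the new constants $c_j$ are large enough, $W$ remains a component. Put

$$\beta(x)=\sum_{j=1}^N\frac1{c_j-h^j(x)},\qquad x\in W. \tag{7}$$

This function is positive and tends to infinity at the boundary of $W$.

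**Lemma 3.** *(i) For every $g\in\mathcal F$, the function $g+\beta$ has exactly one stationary point in $W$, and this point is its unique minimizer.*

*(ii) For every nonempty compact $K\subset W$ there are finitely many members $f^l$ and a number $\mu>0$ such that*

$$\max_l\,[f^l(z)-f^l(x)]\ge\mu|z-x|\qquad\text{for all }x,z\in K. \tag{8}$$

*Proof:* (i) The sublevel sets of $g+\beta$ are compact. Let $y$ be stationary, and put $\lambda_j=[c_j-h^j(y)]^{-2}$. Then $g+\sum_j\lambda_jh^j$ is stationary at $y$. Choose $n$ of the $h^j$ with independent gradients at $y$, and absorb the remaining terms into $g$. Condition (P) shows that $g+\sum_j\lambda_jh^j$ has a local minimum at $y$.

The map $(h^1,\dots,h^N)$ is injective near $y$, and $s\mapsto1/(c_j-s)$ is strictly convex. Hence

$$\beta(x)-\beta(y)>\sum_j\lambda_j[h^j(x)-h^j(y)]$$

for $x\ne y$ near $y$. Thus $y$ is a strict local minimum of $g+\beta$, and Lemma 2 applies.

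(ii) Let $x\ne z$ be points of $W$. By (3), some member has $\nabla g(x)=-\nabla\beta(x)$. By (i), $(g+\beta)(z)>(g+\beta)(x)$. So either $g$ or one of the $h^j$ is larger at $z$ than at $x$. An inequality of the form (8) therefore holds near each pair off the diagonal. Near each pair on the diagonal, it holds by (6). Take a finite covering of $K\times K$. Q.E.D.

A sequence $x_0,\dots,x_k$ will be called a *chain* if

$$2g(x_i)\le g(x_{i-1})+g(x_{i+1})\qquad\text{for all }g\in\mathcal F,\quad0<i<k. \tag{9}$$

We obtain chains as price equilibria, with one price vector at each interior node. The price adjustment is the map used by Nash [15]. Passing from discrete chains to paths is also a familiar device in metric geometry; compare Basso [4].

**Lemma 4.** *Let $\bar x\in W$, and let $D\subset W$ be nonempty, compact and convex. There is a compact $K\subset W$ with the following property. For every $k\ge2$ and every continuous $T:W\times D\to D$, there is a chain in $K$ with*

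$$x_0=\bar x,\qquad x_k\in D,\qquad x_k=T(x_1,x_k). \tag{10}$$

*Proof:* Let $b_j<c_j$ be the maximum of $h^j$ on $D\cup\{\bar x\}$. The set

$$K=\{x\in W:h^j(x)\le b_j\text{ for all }j\}$$

is compact. Conditions (9) and (10) are closed in $K^{k+1}$. By the finite intersection property, it is enough to satisfy (10) together with (9) for a finite list $g^1,\dots,g^m$. We may suppose that the list includes all the $h^j$.

Fix $\varepsilon>0$ and put $G=(g^1+\varepsilon\beta,\dots,g^m+\varepsilon\beta)$. Let $\Delta$ be the unit simplex in $\mathbb R^m$. For $p\in\Delta$,

$$p\cdot G=\varepsilon\Big(\varepsilon^{-1}\sum_jp_jg^j+\beta\Big)$$

has a unique minimizer $z(p)$ in $W$, by Lemma 3. Since the $g^j$ are bounded on $W$, the numbers $\beta(z(p))$ are bounded. So the minimizers lie in one compact subset of $W$, and by uniqueness $z(p)$ is continuous in $p$.

Given $(p^1,\dots,p^{k-1},y)\in\Delta^{k-1}\times D$, set $x_0=\bar x$ and $x_k=y$. For $0<i<k$, set

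$$x_i=z(p^i),\qquad d^i=G(x_i)-\tfrac12[G(x_{i-1})+G(x_{i+1})].$$

Because $x_i$ minimizes $p^i\cdot G$,

$$p^i\cdot d^i\le0. \tag{11}$$

Let $d^i_+$ be the componentwise positive part of $d^i$, and let $\sigma_i$ be the sum of its components. By Brouwer's theorem, the continuous map

$$p^i\mapsto\frac{p^i+d^i_+}{1+\sigma_i},\qquad y\mapsto T(x_1,y)$$

has a fixed point. There (10) holds and $d^i_+=\sigma_ip^i$. By (11),

$$|d^i_+|^2=d^i_+\cdot d^i=\sigma_i\,p^i\cdot d^i\le0.$$

Hence $d^i\le0$; that is, every $g^j+\varepsilon\beta$ satisfies the inequalities in (9).

A convex sequence takes its maximum at an end. Since $\beta>0$, it follows that

$$h^j(x_i)\le b_j+\varepsilon\max_{D\cup\{\bar x\}}\beta .$$

For all small $\varepsilon$, the $x_i$ thus lie in a fixed compact subset of $W$, on which $\beta$ is bounded. Let $\varepsilon\to0$ along a sequence for which the $x_i$ converge. The limit lies in $K$ and satisfies (10), as well as (9) for $g^1,\dots,g^m$. Q.E.D.

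**Lemma 5.** *Let $K\subset W$ be compact. For each $k\ge2$, let $x^k_0=\bar x,x^k_1,\dots,x^k_k$ be a chain in $K$. Then there is an $\mathcal F$-path $\psi:[0,1]\to K$ with $\psi(0)=\bar x$ such that, along a subsequence,*

$$x^k_k\to\psi(1),\qquad k(x^k_1-\bar x)\to\psi'(0).$$

*Proof:* We omit the superscript $k$. Let $M$ bound the oscillations on $K$ of the functions in (8), and let $f$ be any one of them. By (9),

$$f(x_{i+1})-f(x_i)\le\frac{f(x_k)-f(x_i)}{k-i}\le\frac{2M}k\qquad\text{if }0\le i\le k/2,$$

$$f(x_i)-f(x_{i+1})\le\frac{f(x_0)-f(x_{i+1})}{i+1}\le\frac{2M}k\qquad\text{if }k/2<i<k.$$

In either case (8) gives $|x_{i+1}-x_i|\le2M/(\mu k)$. The polygons passing through $x_i$ at time $i/k$ are therefore uniformly Lipschitz. Along a subsequence they converge uniformly to a Lipschitz map $\psi:[0,1]\to K$, and $k(x_1-\bar x)$ converges to a vector $\eta$. For each member $g$, the piecewise linear interpolants of the values $g(x_i)$ are convex and converge to $g\circ\psi$. Thus $g\circ\psi$ is convex, and it is also Lipschitz.

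Near any point of the path, choose $n$ members as $C^1$ coordinates. The coordinates of $\psi$ are then convex and Lipschitz, so $\psi$ has finite one-sided derivatives. For $0<t<1$, convexity gives

$$\nabla g(\psi(t))\cdot[\psi'_+(t)-\psi'_-(t)]\ge0\qquad\text{for all }g\in\mathcal F.$$

By (3), the two derivatives agree. A Lipschitz convex function on a closed interval that is differentiable in the interior is $C^1$ up to the ends. Hence $\psi$ is an $\mathcal F$-path.

Finally, (9) gives $g(x_i)-g(\bar x)\ge i\,[g(x_1)-g(\bar x)]$. In the limit,

$$g(\psi(t))-g(\bar x)\ge t\,\nabla g(\bar x)\cdot\eta .$$

Thus $\nabla g(\bar x)\cdot[\psi'(0)-\eta]\ge0$ for all members, and $\psi'(0)=\eta$ by (3). Q.E.D.

## 4. Lagrange Regularity and Convexity Along Paths

**Theorem 1.** *For an ample class $\mathcal F$, the following conditions are equivalent.*

*(a) Every system from $\mathcal F$ is Lagrange regular.*

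*(b) No system of $n$ inequalities from $\mathcal F$ has an isolated solution.*

*(c) Every stationary point of every member is a local minimum of that member.*

*(d) Any two points of a cell are joined by an $\mathcal F$-path in that cell.*

*(e) For every $\bar x\in X$ and $\xi\in\mathbb R^n$, there is an $\mathcal F$-path with $\psi(0)=\bar x$ and $\psi'(0)=\xi$.*

*If all members are $C^2$, these are also equivalent to:*

*(f) The Hessian of every member is positive semidefinite at each of its stationary points.*

*Proof:* We show that each condition is equivalent to (P).

*(e) implies (a).* Let $\bar x$ maximize $f$ subject to (1). Let $\xi$ be locally constrained, and take $\psi$ as in (e). For effective $j$,

$$g^j(\psi(t))\ge c_j+t\,\nabla g^j(\bar x)\cdot\xi\ge c_j .$$

The other constraints hold for small $t$ by continuity. Hence $\nabla f(\bar x)\cdot\xi\le0$, and (2) is solvable.

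*(a) implies (b).* An isolated solution is a local maximum of every linear function. By (2), every vector would then be a nonnegative combination of $n$ fixed vectors of $\mathbb R^n$, which is impossible.

*(b) implies (P).* In the notation of (P), use $u=(u^1,\dots,u^n)$ as coordinates near $y$. Write $\nabla_u$ for the gradient in these coordinates, and put $\rho=\min_i\lambda_i$. Then

$$\varphi+p\cdot u\in\mathcal F\qquad\text{whenever }|p|\le\rho. \tag{12}$$

Choose an open coordinate ball $U$ about $y$ in which $|\nabla_u\varphi|<\rho/2$. It suffices to show that $\varphi$ is a convex function of $u$ in $U$.

Suppose it is not. Then, for some segment in $U$, the function $a(t)=\varphi(v+t\xi)$, $0\le t\le1$, rises above its chord. For all $s$ near the slope of that chord, the maximizers of $a(t)-st$ lie in $(0,1)$. Each maximizer $t$ gives a subgradient $-t$ of the convex function $s\mapsto\max_t[a(t)-st]$. Choose $s$ near the slope of the chord at which this function is differentiable. The maximizer $t_0$ is then unique.

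Put $z=v+t_0\xi$ and $\theta=\varphi-\nabla_u\varphi(z)\cdot u$. Since $\nabla_u\varphi(z)\cdot\xi=s$,

$$\nabla_u\theta(z)=0,\qquad\theta(z+t\xi)<\theta(z)\quad\text{for small }t\ne0. \tag{13}$$

Let $q_1,\dots,q_n$ be the vertices of a simplex in $\xi^\perp$ with $0$ in its relative interior and with $|q_j|\le\rho/2$. (If $n=1$, take $q_1=0$.) For some $\delta>0$,

$$\min_jq_j\cdot w\le-2\delta|w|\qquad\text{for all }w\in\xi^\perp .$$

By (12), the functions $g^j=\theta+q_j\cdot u$ are members. Near $z$ we have $|\nabla_u\theta|\le\delta$. Hence, for small $t$ and small $w\in\xi^\perp$,

$$\min_j\,[g^j(z+t\xi+w)-g^j(z)]\le\theta(z+t\xi)-\theta(z)-\delta|w|.$$

By (13), the right side is negative unless $t=0$ and $w=0$. So $z$ is an isolated solution of the $n$ inequalities $g^j\ge g^j(z)$, contrary to (b).

*(P) implies (d).* To join $\bar x$ to $y$, apply Lemmas 4 and 5 with $D=\{y\}$.

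*(P) implies (e).* Take a cell $W$ containing $\bar x$, and take $B$ and the $e^i$ as in Lemma 1. Let $D\subset W\cap B$ be a closed ball of radius $r>0$ about $\bar x$, and let $\pi$ be the nearest-point projection onto $D$. By a linear change of time, we may suppose that $|\xi|\le r/2$. For each $k$, apply Lemma 4 with

$$T(x,y)=\pi\big(y+\xi-k(x-\bar x)\big).$$

Lemma 5 gives an $\mathcal F$-path from $\bar x$ whose endpoint $y=\psi(1)\in D$ and initial velocity $\eta=\psi'(0)$ satisfy

$$y=\pi(y+\xi-\eta). \tag{14}$$

By convexity along the path and by (5),

$$\nabla e^i(\bar x)\cdot\eta\le e^i(y)-e^i(\bar x)\le\nabla e^i(\bar x)\cdot(y-\bar x)+\kappa r .$$

Every coordinate of $\eta-(y-\bar x)$ is therefore at most $\kappa r$ in absolute value, so $|\eta-(y-\bar x)|\le r/2$. It follows that $y+\xi-\eta\in D$, and (14) reduces to $\eta=\xi$.

*(d) implies (c).* Let $g$ be stationary at $\bar x$, and let $W$ be a cell containing $\bar x$. Along an $\mathcal F$-path from $\bar x$ to any $y\in W$, the function $g$ is convex with initial slope zero. Hence $g(y)\ge g(\bar x)$.

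Condition (c) plainly implies (P), and in the $C^2$ case it implies (f).

*(f) implies (P).* Use the coordinates $u$, which are now $C^2$, and the ball $U$ above. For $z\in U$, the function $\varphi-\nabla_u\varphi(z)\cdot u$ is a member by (12), and it is stationary at $z$. Semidefiniteness of the Hessian at a stationary point does not depend on the coordinates. So the Hessian of $\varphi$ with respect to $u$ is positive semidefinite throughout $U$, and $\varphi$ is convex there. Q.E.D.

The implication from (e) to (a) is the argument of Kuhn and Tucker [13], combined with the use of convexity in [2]. The implication from (c) to (a) also follows from the pseudonormality theory of Bertsekas and Ozdaglar [5]. The substance of Theorem 1 is that (a), and even (b), forces the paths to exist.

**Corollary 1.** *Let $X$ be connected, and let $\mathcal F$ be a linear space of $C^1$ functions whose gradients span $\mathbb R^n$ at every point. All systems from $\mathcal F$ are Lagrange regular if and only if there is a local diffeomorphism $u:X\to\mathbb R^n$ such that every member is an affine function of $u$.*

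*Proof:* Apply (c) to $g$ and to $-g$. The set of stationary points of $g$ is then open as well as closed, so a member with a stationary point is constant. Choose members $u^1,\dots,u^n$ with independent gradients at one point. For each member $g$, some $g-p\cdot u$ is stationary there, and hence constant. The gradients of the $u^i$ must then span $\mathbb R^n$ everywhere. Conversely, affine functions of a local diffeomorphism satisfy (c). Q.E.D.

Thus, in an ample class that admits equality constraints, only linear constraints are always Lagrange regular, up to a change of variables.

## 5. Sufficiency and Duality

Call $\mathcal F$ *coercive* if it has finitely many members whose maximum has compact sublevel sets in $X$. We now consider also the problems

$$\text{minimize }f(x)\quad\text{subject to}\quad g^j(x)\le c_j\ \ (j=1,\dots,m),\qquad f,g^j\in\mathcal F. \tag{15}$$

The inequalities here run in the direction opposite to (1).

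**Theorem 2.** *Let $X$ be connected, and let $\mathcal F$ be ample and coercive. Each of the following is equivalent to the Lagrange regularity of all systems from $\mathcal F$.*

*(I) Any two points of $X$ are joined by an $\mathcal F$-path.*

*(II) Every stationary point of every member is a global minimum. Equivalently, every Kuhn–Tucker point of every problem (15) is optimal.*

*(III) The class separates points. Also, for all $x,y\in X$ and $0<t<1$, there is $z\in X$ with*

$$g(z)\le(1-t)g(x)+t\,g(y)\qquad\text{for all }g\in\mathcal F. \tag{16}$$

*(IV) The class separates points. Also, whenever the constraints of (15) can be satisfied strictly, the infimum in (15) equals*

$$\sup_{\lambda\ge0}\ \inf_{x\in X}\Big\{f(x)+\sum_j\lambda_j[g^j(x)-c_j]\Big\}. \tag{17}$$

*Proof:* The two forms of (II) agree because the Lagrangian of (15) is a member plus a constant, and because the constraints may be taken to be vacuous.

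Any two points of $X$ lie in a common cell. To see this, join them by an arc, and use in (4) the members given by coercivity, with constants exceeding their maxima on the arc. Lagrange regularity therefore implies (I), by Theorem 1. It also implies (III), since the paths give (16) and Lemma 3(ii) gives separation of points. Furthermore, (I) implies (II) by convexity, and (II) implies (c). It remains to show that (III) and (IV) are equivalent and imply (II).

*(III) implies (IV).* Let $v$ be the infimum in (15). The value (17) never exceeds $v$, so we may suppose that $v$ is finite. By (16), the set

$$\{(a,b):a\ge f(x)\text{ and }b_j\ge g^j(x)\text{ for all }j,\text{ for some }x\in X\}$$

is convex. It misses the open convex set where $a<v$ and all $b_j<c_j$. Separation gives a nonzero $(\lambda_0,\lambda)\ge0$ with

$$\lambda_0(f-v)+\sum_j\lambda_j(g^j-c_j)\ge0\quad\text{on }X.$$

Strict feasibility forces $\lambda_0>0$, so (17) is at least $v$.

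*(IV) implies (III).* Denote the right side of (16) by $\ell(g)$. We claim that, for any members $g^1,\dots,g^m$ and any $\varepsilon>0$, some point satisfies $g^j<\ell(g^j)+\varepsilon$ for all $j$. For $m=1$, one of $x$ and $y$ will do.

If the claim holds for $m$, the problem of minimizing $g^{m+1}$ subject to $g^j\le\ell(g^j)+\varepsilon/2$, $j\le m$, is strictly feasible. Averaging its Lagrangian over $x$ and $y$ with weights $1-t$ and $t$ shows that (17) is at most $\ell(g^{m+1})$. By (IV), the claim holds for $m+1$.

The closed sets $\{g\le\ell(g)+\varepsilon\}$, for $g\in\mathcal F$ and $\varepsilon>0$, thus have the finite intersection property. By coercivity they have a common point.

*(III) implies (II).* Write $z\preceq x$ if $g(z)\le g(x)$ for all members. This is a partial order, because $\mathcal F$ separates points. The sets $\{z:z\preceq x\}$ are compact, so by Zorn's lemma the set $Z$ of minimal points is nonempty.

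Let $x\in Z$ and $y\in X$, and let $z_t$ satisfy (16). The $z_t$ lie in a compact set, and each limit point $z$ as $t\to0$ satisfies $z\preceq x$. Hence $z_t\to x$. By (6), applied at $x$, and by (16), the quotients $(z_t-x)/t$ are bounded for small $t$. Any limit point $\eta$ of these quotients satisfies

$$\nabla g(x)\cdot\eta\le g(y)-g(x)\qquad\text{for all }g\in\mathcal F. \tag{18}$$

The set $Z$ is closed in $X$. Indeed, let $x_k\in Z$ tend to $x\in X$, and let $y\preceq x$. The vectors $\eta_k$ satisfying (18) for the pairs $x_k,y$ are bounded, by (6). So (18) holds for the pair $x,y$ with some $\eta$. Its right side is nonpositive, whence $\eta=0$ by (3). Then (18) gives $x\preceq y$, and so $y=x$.

The set $Z$ is also open. Otherwise there would be $x\in Z$, points $x_k\to x$, and points $z_k\preceq x_k$ with $z_k\ne x_k$. By (6), for large $k$ the $z_k$ lie outside a fixed ball about $x$. By coercivity they have a limit point $z\in X$. Then $z\ne x$ and $z\preceq x$, a contradiction.

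Since $X$ is connected, $Z=X$. Thus (18) is solvable for all $x$ and $y$, and (II) follows. Q.E.D.

Inequality (16) is the convexlike property of Fan [9], and (18) is Hanson's invexity [12]. The passage from (16) to duality is classical. Theorem 2 shows that, for ample coercive classes separating the points of a connected domain, both properties amount to convexity along common $C^1$ paths.

As an illustration, consider the linear regulator $x_{t+1}=Ax_t+Bu_t$ with feedback $u_t=Kx_t$. Let $X$ be the set of matrices $K$ for which $A+BK$ has spectral radius less than 1, and suppose that $X$ is nonempty. Define $S_K$ and $\Sigma_K$ by

$$S_K=\begin{pmatrix}I\\K\end{pmatrix},\qquad\Sigma_K=I+(A+BK)\Sigma_K(A+BK)^T .$$

Let the stage cost be a positive semidefinite quadratic form $M$ in $(x_t,u_t)$, and let the initial state have second moment $I$. The expected total cost is $J_M(K)=\operatorname{tr}(MS_K\Sigma_KS_K^T)$. In general neither $X$ nor $J_M$ is convex [10].

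**Corollary 2.** *Any two stabilizing feedback matrices are joined by a $C^1$ path of stabilizing matrices along which all the costs $J_M$, $M\succeq0$, are convex.*

*Proof:* The $J_M$ form a class. Let $V$ be the derivative of $S_K\Sigma_KS_K^T$ in a direction $L$. If no cost has positive slope in that direction, then $V$ is negative semidefinite. With $N=(-K\ \ I)$ we have $NS_K=0$, so $NV=L\Sigma_KS_K^T$ and $NVN^T=0$. Semidefiniteness gives $NV=0$, and hence $L=0$. The class is therefore ample.

On a sublevel set of $J_I$, both $K$ and $\Sigma_K$ are bounded, because $\Sigma_K\succeq I$. The equation for $\Sigma_K$ passes to limits and forces the limiting $K$ to be stabilizing. The class is therefore coercive.

Condition (II) follows from the cost difference identity used by Fazel et al. [10], which we recall. Let $P\succeq0$ solve $P=S_K^TMS_K+(A+BK)^TP(A+BK)$, so that $J_M(K)=\operatorname{tr}P$. Put $H=M+(A\ B)^TP(A\ B)$ and, in block notation, $E=H_{21}+H_{22}K$. For $K'=K+L\in X$, the equation for $\Sigma_{K'}$ gives

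$$J_M(K')-J_M(K)=\operatorname{tr}\big[\Sigma_{K'}(S_{K'}^THS_{K'}-P)\big]=\operatorname{tr}\big[\Sigma_{K'}(2L^TE+L^TH_{22}L)\big].$$

At a stationary point $E=0$, so the difference is nonnegative. For $M=I$ it is positive unless $L=0$, and $J_I$ thus has only one stationary point. By coercivity each component of $X$ contains one, so $X$ is connected. Theorem 2 now gives (I). Q.E.D.

## 6. A Converse Without Ampleness

Theorem 3 of [2] requires convexity only of those constraints that enter a nonnegative linear dependence among the gradients. Let $g^1,\dots,g^m$ be arbitrary $C^1$ functions on $X$, and let $\mathcal F$ be the class of their nonnegative combinations. Following [2], put

$$E'(x)=\Big\{j:\ \sum_i\lambda_i\nabla g^i(x)=0\text{ for some }\lambda\ge0\text{ with }\lambda_j>0\Big\}.$$

Let $r(x)$ be the rank of the gradients $\nabla g^j(x)$, $j\in E'(x)$. Let $X_0$ be the set of points near which both $E'$ and $r$ are constant.

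**Theorem 3.** *The set $X_0$ is open and dense in $X$, and the following are equivalent.*

*(i) Every system from $\mathcal F$ is Lagrange regular at each of its solutions in $X_0$.*

*(ii) For every $\bar x\in X_0$ and $\xi\in\mathbb R^n$, there is a $C^1$ path from $\bar x$ with initial velocity $\xi$ along which all $g^j$, $j\in E'(\bar x)$, are convex.*

*Proof:* The pair $(E',r)$ takes finitely many values, each on a semialgebraic set of Jacobian matrices. A semialgebraic set is a finite union of locally closed sets, and the Jacobian is continuous. So $X$ is a finite union of locally closed sets on each of which the pair is constant. Their boundaries are nowhere dense, and every point off these boundaries belongs to the open set $X_0$.

Assume (i), and work near $\bar x\in X_0$. If $r=0$, the $g^j$ with $j\in E'$ are locally constant, and short straight segments will do. Suppose that $r>0$. Choose $r$ of these functions with independent gradients, call them $u$, and complete them to $C^1$ coordinates $(u,v)$ on a product of balls. Since the rank is constant, each $g^j$ with $j\in E'$ depends on $u$ alone.

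At each point, adding dependences gives one whose coefficients are positive exactly on $E'$. The nonnegative combinations of these gradients therefore fill their linear span. So the $g^j$, $j\in E'$, generate an ample class on the $u$-ball. Its systems are Lagrange regular by (i), since a constrained local maximum of a function of $u$ is also one in $(u,v)$. Apply Theorem 1(e) in $u$, and let $v$ move linearly. This proves (ii).

The converse adapts the proof in [2]. Assume (ii), and let $\bar x\in X_0$. For $j\notin E'(\bar x)$, the vector $-\nabla g^j(\bar x)$ is not a nonnegative combination of the gradients. Apply the Farkas lemma for each such $j$ and add the resulting vectors. This gives $\xi^*$ with $\nabla g^j(\bar x)\cdot\xi^*\ge0$ for all $j$, strictly for $j\notin E'(\bar x)$.

Let $\bar x$ maximize $f$ subject to a system from $\mathcal F$, and let $\xi$ be locally constrained. For $\alpha>0$, take the path in (ii) with velocity $\xi+\alpha\xi^*$. An effective constraint that involves only indices in $E'(\bar x)$ is convex along this path, with nonnegative initial slope. Every other effective constraint has positive initial slope. An initial piece of the path is therefore feasible, and $\nabla f(\bar x)\cdot(\xi+\alpha\xi^*)\le0$. Letting $\alpha\to0$, we see that (2) is solvable. Q.E.D.

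*Remark 1.* Neither closure under addition nor ampleness can be omitted from Theorem 1. Consider the five functions $\pm x_1$, $\pm x_2$, $x_1x_2$, whose gradients positively span the plane at every point. Every system formed from these functions themselves is Lagrange regular:

- Off the axes, the effective constraints are locally equivalent to linear ones in the coordinates $\log|x_i|$, with positively proportional gradients.
- On an axis, away from the origin, the same holds in the original coordinates.
- At the origin, the locally constrained directions are generated by coordinate half-axes, and these are locally feasible.

Yet $x_1x_2$ has a saddle point, so (c) and (e) fail. The nonnegative multiples of $x_1x_2$ give a counterexample that is a class but is not ample. This class also shows that $X_0$ cannot be replaced by $X$ in Theorem 3.

*Remark 2.* The paths in Theorems 1 and 2 cannot always be taken to be geodesics. On $\mathbb R^3$, with coordinates $(w_1,w_2,z)$, put

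$$a(w)=w_1^2-w_2^2,\qquad b_\pm(w)=\tfrac32|w|^2\pm2w_1w_2 .$$

The eight functions $\pm w_1$, $\pm w_2$, $z+b_\pm(w)$, $-z\pm a(w)$ generate an ample coercive class. Since $|a(v)|+|2v_1v_2|\le\sqrt2\,|v|^2$, we have $|a|\le b_\pm$. All eight functions are therefore convex along the paths

$$t\mapsto\big(w+tv,\ z+ts-t^2|a(v)|\big),$$

so (e) holds.

Suppose that they were convex along the geodesics of some affine connection. The geodesic from the origin with velocity $(v,0)$ has $z=-t^2q(v)+o(t^2)$, where $q$ is a quadratic form. Convexity would require $|a|\le q\le\min(b_+,b_-)$. The two coordinate vectors then give $\operatorname{tr}q\ge2$, while the vectors $(1,\pm1)/\sqrt2$ give $\operatorname{tr}q\le1$. Hence no Riemannian metric, and no $C^2$ change of variables, makes this class convex.
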